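\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\qedb}{\hfill$\blacksquare$}
\begin{document}

\title{Low-Complexity Control Under Input Saturation and Performance Constraints: Bidirectional Modification Without a Plant-Dependent Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies output tracking for uncertain MIMO strict-feedback systems whose performance constraints are relaxed during input saturation and tightened afterwards. The existing bidirectional scheme requires a gain to exceed an unknown constant. We show that, for every order $n\ge3$, there are stable linear examples on which no value of that gain works. We then give two continuous, model-free schemes that need no such condition. For bounded-input bounded-state plants and arbitrary saturation levels, both keep the modified constraints and all signals bounded, under one inequality among the design parameters. The first has a single state, and the second has one state per output plus one. For plants with positive definite, arbitrarily coupled gains, possibly unstable, the second scheme leaves saturation for good from any bounded set of plant states, whatever happened earlier, provided the saturation levels are large enough and of bounded ratio. If such a plant is also input-to-state practically stable, finitely many actuator pauses make the required level independent of the initial state.
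\end{abstract}

\section{Introduction}
Prescribed Performance Control (PPC) confines a tracking error to a user-defined envelope without a model, an approximator or derivatives of virtual controllers \cite{BR14}. It does so by demanding a large input near the boundary of the envelope. A saturated actuator may be unable to meet this demand, and the controller then becomes singular.

The usual remedy is to modify the constraints during saturation. Fotiadis and Rovithakis \cite{FR24} modify the reference, using dynamics of the same order as the plant and assuming diagonal gains. Trakas and Bechlioulis \cite{TB24} adapt the performance functions for plants in normal form. Berger widens a chain of funnels in \cite{B24} and a single funnel in \cite{B25}. The latter design needs no plant-dependent tuning, but it uses derivatives of the tracking error and assumes a linear growth bound. Controller switching is used in \cite{BiR24}.

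The closest work is that of Ni, Huang, Rovithakis and Yan \cite{NHRY}. They treat bounded-input bounded-state (BIBS) stable strict-feedback plants with coupled gains, and use one scalar signal both to relax and to tighten all constraints. Their Theorem~1 requires the last-step gains to satisfy $c_{n,j}>K_{n-1,j}$ for unknown constants $K_{n-1,j}$. They leave open the removal of this condition and the treatment of non-BIBS and non-square plants.

On the other hand, a relaxed constraint is useful only if the relaxation ends. The results in \cite{NHRY,B25} describe what happens when saturation ceases, but do not prove that it ceases. The sufficient level in \cite[Corollary~1]{TB26} keeps an unsaturated loop unsaturated. The recovery estimate in \cite{DGB}, for second-order plants with known bounds, covers trajectories that stay inside the original error bounds during an actuator fault.

Our contributions are as follows. \textit{First}, we remove the gain condition while keeping the assumptions and the modification law of \cite{NHRY} (Theorem~1). Scheme~A has a single state. Scheme~B has $m+1$ states for $m$ outputs, retains every intermediate constraint and accepts every initial state. Both come with explicit bounds on the saturation deficiency. \textit{Second}, we prove recovery without BIBS stability, for coupled positive definite gains and sufficiently large saturation levels of bounded ratio (Theorem~2). For Scheme~B the levels depend only on a bound for the current plant state, so the result applies after an actuator failure during which the original constraints were lost. For input-to-state practically stable (ISpS) plants, adding a supervisor removes the dependence on the state (Theorem~3). \textit{Third}, we show that a change of controller is necessary. The scheme of \cite{NHRY} can become singular on a stable linear plant, and for $n\ge3$ it can do so for all values of $c_{n,j}$ (Proposition~1).

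\textit{Notation:} $\I_a^b$ is the set of integers from $a$ to $b$. The Euclidean and $1$-norms are $\|\cdot\|$ and $\|\cdot\|_1$. Unless stated otherwise, $i\in\I_1^n$ and $j\in\I_1^m$. Time derivatives are understood almost everywhere. We often use the following \textit{comparison fact}: if $\phi$ is locally absolutely continuous and $\dot\phi\le0$ wherever $\phi>M$, then $\phi$ never exceeds the larger of $M$ and its initial value.

\section{Problem Statement}
\subsection{System Description}
Let $n\ge2$ and consider
\begin{equation}
\begin{aligned}
\dot x_i&=f_i(\tilde x_i,t)+g_i(\tilde x_i,t)x_{i+1},\quad i\in\I_1^n,\\
x_{n+1}&:=\sat(u),\qquad y=x_1,
\end{aligned}\label{sys}
\end{equation}
where $x_i,u\in\R^m$, $\tilde x_i=(x_1,\dots,x_i)$ and $x=\tilde x_n$. The $j$th entry of $\sat(u)$ is $\sat(u_j)=\sgn(u_j)\min\{|u_j|,\bar u_j\}$, with a known level $\bar u_j>0$. The unknown functions $f_i$ and $g_i$ are piecewise continuous in $t$, and locally Lipschitz in $\tilde x_i$ uniformly on compact time intervals.

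\textit{Assumption 1:} The plant is BIBS stable: for each initial state and each measurable input within the saturation levels, its solution is bounded on $[0,\infty)$.

\textit{Assumption 2:} There are continuous functions $\bar f_i,\bar g_i$, not necessarily known, with $\|f_i(\tilde x_i,t)\|\le\bar f_i(\tilde x_i)$ and $\|g_i(\tilde x_i,t)\|\le\bar g_i(\tilde x_i)$.

\textit{Remark 1:} Non-square input matrices reduce to \eqref{sys}. Suppose the plant has $p$ inputs with $|v_l|\le\bar v_l$. Choose $N\in\R^{p\times m}$ and levels with $\sum_j|N_{lj}|\bar u_j\le\bar v_l$, and apply $v=N\sat(u)$. This gives \eqref{sys} with $g_nN$ in place of $g_n$. Theorem~1 then holds for every $N$. Theorems~2 and~3 need $g_nN$ to satisfy Assumption~4 below, and hence $p\ge m$.

\subsection{Control Objective}
Let $y_d$ be the reference and $e=x_1-y_d$. Let $\rho_{i,j}$ be positive, bounded and globally Lipschitz performance functions. The desired constraint is
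\begin{equation}
|e_j(t)|<\rho_{1,j}(t).\label{original}
\end{equation}

\textit{Assumption 3:} $y_d$ is bounded and globally Lipschitz. Its derivative is not available to the controller.

\textit{Control Problem:} Design a continuous, model-free state feedback such that all closed-loop signals are bounded and
\begin{equation}
|e_j(t)|<\rho_{1,j}(t)+\eta_{1,j}\sigma(t),\quad t\ge0,\label{modified}
\end{equation}
where $\eta_{1,j}>0$ is a design parameter and $\sigma$ obeys the law \eqref{sigma} below.

\section{Controller Design}
\subsection{Bidirectional Constraint Modification Mechanism}
We keep the modification law of \cite{NHRY}. Define
\[
\Delta u=\sat(u)-u,\qquad \Delta\hat u=\min\{0,\|u\|_1-\hat u\}\in[-\hat u,0],
\]
and let
\begin{equation}
\dot\sigma=-\beta\sigma+\mu\|\Delta u\|_1+\gamma\Delta\hat u,\qquad\sigma(0)\ge0,\label{sigma}
\end{equation}
with $\beta,\mu,\gamma,\hat u>0$. Then $\sigma\ge-\sigma_*$, where $\sigma_*:=\gamma\hat u/\beta$. Choose $c_{i,j}>0$ and put $\eta_{i,j}=c_{i,j}/\mu$. Our only parameter condition is
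\begin{equation}
\underline r:=\min_{i,j}\Big(\inf_{t\ge0}\rho_{i,j}(t)-\eta_{i,j}\sigma_*\Big)>0.\label{positive}
\end{equation}
This is the first condition of \cite{NHRY}. It keeps the tightened envelopes open and involves no plant data.

\subsection{Low-Complexity Control Scheme Design}
Let $T:(-1,1)\to\R$ be odd, onto and continuously differentiable, with $T'>0$. Choose gains $k_i>0$. Given a width variable $w\in\R$ and a shift $\delta\in\R^m$, put $\alpha_0=y_d$ and define the \textit{nominal recursion}
\begin{equation}
\begin{aligned}
r_{i,j}&=\rho_{i,j}+\eta_{i,j}w,& z_{i,j}&=x_{i,j}-\alpha_{i-1,j}-\eta_{i,j}\delta_j,\\
\xi_{i,j}&=z_{i,j}/r_{i,j},&\alpha_{i,j}&=-k_iT(\xi_{i,j}).
\end{aligned}\label{rec}
\end{equation}
It can be continued past step $i$ only if $|\xi_{i,j}|<1$. Standard PPC \cite{BR14} is $u=\alpha_n$ with $w=0$ and $\delta=0$. The scheme of \cite{NHRY} is $u=\alpha_n$ with $w=\sigma$ and $\delta=0$.

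For $\xi\in\R$ and $L>0$ define the clipped barrier
\[
\Phi_i(\xi,L)=k_i\sgn(\xi)\,T\big(\min\{|\xi|,T^{-1}(L/k_i)\}\big).
\]
It is locally Lipschitz in $(\xi,L)$. It equals $k_iT(\xi)$ where that value is defined and has modulus at most $L$, and equals $L\sgn(\xi)$ elsewhere.

\textbf{Scheme A (clipped inner steps):} Take $w=\sigma$, $\sigma(0)=0$, $\delta=0$ and any $\ell>0$. Put $\hat\alpha_1=\alpha_1$ and, for $i\in\I_2^n$,
\begin{equation}
\hat\xi_{i,j}=\frac{x_{i,j}-\hat\alpha_{i-1,j}}{r_{i,j}},\qquad
\hat\alpha_{i,j}=-\Phi_i(\hat\xi_{i,j},L_{i,j}),\label{schemeA}
\end{equation}
where
\[
L_{i,j}=|x_{i+1,j}|+r_{i+1,j}\ \ (i<n),\qquad L_{n,j}=\bar u_j+\ell+|\alpha_{1,j}|.
\]
The command is $u=\hat\alpha_n$. The only state is $\sigma$, and the only remaining singularity is $|\xi_{1,j}|=1$.

\textit{Lemma 1:} In Scheme A let $|\xi_{1,j}|<1$ and $r_{i,j}>0$ for all $i$.
\begin{enumerate}
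\item $|\Delta u_j|\le\ell+|\alpha_{1,j}|$. Equality holds if $|\hat\xi_{i,j}|\ge1$ for some $i\ge2$, and in particular if $|\alpha_{1,j}|\ge|x_{2,j}|+r_{2,j}$.
\item If $|\xi_{i,j}|<1$ for all $i<n$, then $u_j=-\Phi_n(\xi_{n,j},L_{n,j})$, and hence $\sat(u_j)=-\Phi_n(\xi_{n,j},\bar u_j)$.
\end{enumerate}

\textit{Proof:} 1) The inequality follows from $|u_j|\le L_{n,j}$. If $|\hat\xi_{i,j}|\ge1$, then $|\hat\alpha_{i,j}|=L_{i,j}$. For $i<n$ this gives $|\hat\xi_{i+1,j}|\ge1$. By induction, $|u_j|=L_{n,j}$.

2) For $2\le i\le n-2$, the inequality $|\xi_{i+1,j}|<1$ gives $|\alpha_{i,j}|<L_{i,j}$, so inductively $\hat\alpha_{i,j}=\alpha_{i,j}$. If also $\hat\alpha_{n-1,j}=\alpha_{n-1,j}$, then $\hat\xi_{n,j}=\xi_{n,j}$. Otherwise $n\ge3$ and $|\alpha_{n-1,j}|>L_{n-1,j}=|\hat\alpha_{n-1,j}|$. Then $\xi_{n,j}$ and $\hat\xi_{n,j}$ both have modulus at least one and sign opposite to $\alpha_{n-1,j}$, so $\Phi_n$ takes the same value at both. \qedb

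Thus Scheme~A lets an intermediate constraint fail only while its channel is saturated. It also reproduces every trajectory of \cite{NHRY} along which $|\Delta u_j|\le\ell$ for all $j$.

\textbf{Scheme B (shifted errors):} Take $u=\alpha_n$ in \eqref{rec}, with
\begin{equation}
\dot w=-\beta w+\gamma\Delta\hat u,\quad w(0)=0,\qquad
\dot\delta=-\beta\delta+\mu\Delta u.\label{schemeB}
\end{equation}
To choose $\delta(0)$, fix $x(0)$ and $j$. We claim that the values of $\delta_j$ with $|\xi_{1,j}|,\dots,|\xi_{i,j}|<1$ form a nonempty bounded open interval, on which $\xi_{i,j}$ decreases strictly from $1$ to $-1$. This is clear for $i=1$. If it holds for $i$, then
\[
\xi_{i+1,j}=\big(x_{i+1,j}+k_iT(\xi_{i,j})-\eta_{i+1,j}\delta_j\big)/r_{i+1,j}
\]
decreases strictly from $+\infty$ to $-\infty$ on that interval, which proves it for $i+1$. Take $\delta_j(0)=0$ if zero lies in the interval for $i=n$. Otherwise take the unique value with $\xi_{n,j}(0)=0$.

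Scheme~B does not compute $\sigma$. For the analysis, $\sigma$ is defined by \eqref{sigma} with $\sigma(0)=\|\delta(0)\|_1$. In particular $\sigma(0)=0$ for every initial state admitted in \cite{NHRY}.

\textit{Remark 2:} Increasing a common width pulls $\alpha_{i-1,j}$ towards zero, which can push $\xi_{i,j}$ towards its boundary. The gain condition of \cite{NHRY} is meant to dominate this effect. Increasing $\delta_j$ instead lowers $\xi_{1,j},\dots,\xi_{n,j}$ together, so there is nothing to dominate. Shifting the errors by a filtered deficiency is the idea of \cite{FR24}. Here one first-order signal per channel serves all $n$ steps.

\section{Stability Analysis}
Write $\zeta_1=e$ and $\zeta_i=x_i$ for $i\ge2$. Along a solution let
\[
X=\sup_t\max_{i,j}|\zeta_{i,j}|,\qquad
Y=\operatorname*{ess\,sup}_t\max_{i,j}\big(|\dot\zeta_{i,j}|+|\dot\rho_{i,j}|\big).
\]
By Assumptions 2 and 3, both are finite whenever $x$ is bounded.

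\textit{Theorem 1:} Let Assumptions 2 and 3 and condition \eqref{positive} hold, with arbitrary levels $\bar u_j>0$. Apply Scheme~A with $|e_j(0)|<\rho_{1,j}(0)$ for all $j$, or Scheme~B with any $x(0)$. The closed loop has a unique maximal solution on an interval $[0,t_{\max})$, and \eqref{modified} holds there. If $x$ is bounded on this interval, in particular under Assumption~1, then $t_{\max}=\infty$ and all closed-loop signals are bounded. In that case the following bounds hold.

1) In Scheme A, $\sigma\le\bar\sigma$ and $|\Delta u_j|\le\ell+A_j$, where
\begin{align*}
\bar\sigma&=\max_{i,j}\frac{X+\bar k\,T(\theta_j)}{\theta_j\eta_{i,j}},\quad
\theta_j=T^{-1}\Big(\frac{\bar u_j}{k_n}\Big),\quad\bar k=\max_ik_i,\\
A_j&=\max\Big\{|\alpha_{1,j}(0)|,\ X+\sup_t\rho_{2,j}+\eta_{2,j}\bar\sigma,\\
&\hspace{16mm}k_1T(\tfrac12),\ \frac{2Y}{c_{1,j}}+\frac{\beta\bar\sigma+\gamma\hat u}{\mu}\Big\}.
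\end{align*}

2) In Scheme B, $|x_{i,j}-\alpha_{i-1,j}|<\rho_{i,j}+\eta_{i,j}\sigma$ for every $i$ and $j$. With $\underline c_j=\min_ic_{i,j}$, we have $|\delta_j|\le\mu X/\underline c_j$ and
\begin{equation}
|\Delta u_j|\le\max\{|\Delta u_j(0)|,D_j\},\quad
D_j:=\frac{Y+\beta X}{\underline c_j}+\frac{\gamma\hat u}{\mu}.\label{deficiency}
\end{equation}

\textit{Proof:} The proof has four stages.

\textbf{Stage I (existence and constraints):} Consider the relatively open set of $(t,x,w,\delta)$ on which all $r_{i,j}>0$ and either all $|\xi_{1,j}|<1$ (Scheme~A, with $\delta$ omitted) or all $|\xi_{i,j}|<1$ (Scheme~B). It contains the initial point. On it, the closed-loop vector field is locally Lipschitz in the state, measurable in time and locally bounded. Such an equation has a unique maximal solution, and if $t_{\max}<\infty$ its graph leaves every compact subset of the domain \cite[Appendix~C]{Sontag}.

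In both schemes $w\ge-\sigma_*$, so $r_{i,j}\ge\underline r$. In Scheme~A, \eqref{modified} is the inequality $|\xi_{1,j}|<1$. In Scheme~B,
\[
\tfrac{d}{dt}\big(\|\delta\|_1+w-\sigma\big)\le-\beta\big(\|\delta\|_1+w-\sigma\big),
\]
and the bracket vanishes initially. Hence $\|\delta\|_1+w\le\sigma$, and
\[
|x_{i,j}-\alpha_{i-1,j}|<r_{i,j}+\eta_{i,j}|\delta_j|\le\rho_{i,j}+\eta_{i,j}\sigma.
\]
The case $i=1$ is \eqref{modified}.

From now on let $x$ be bounded on $[0,t_{\max})$. Under Assumption~1 this follows by extending $\sat(u)$ by zero beyond $t_{\max}$.

\textbf{Stage II (Scheme A):} Suppose $\sigma>\bar\sigma$ at some time. Then $\theta_jr_{i,j}\ge X+\bar kT(\theta_j)$ for all $i,j$. Thus $|\xi_{1,j}|\le\theta_j$, and induction in \eqref{schemeA} gives $|\hat\xi_{i,j}|\le\theta_j$ and $|\hat\alpha_{i,j}|\le k_iT(\theta_j)$. In particular $|u_j|\le\bar u_j$ for all $j$, so $\dot\sigma\le0$. The comparison fact gives $\sigma\le\bar\sigma$.

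Next suppose $|\alpha_{1,j}|>A_j$. Then $|\xi_{1,j}|>\frac12$ and $|\alpha_{1,j}|\ge|x_{2,j}|+r_{2,j}$. Lemma~1 gives $|\Delta u_j|>A_j$, so
\[
\eta_{1,j}\dot\sigma\ge c_{1,j}\Big(A_j-\frac{\beta\bar\sigma+\gamma\hat u}{\mu}\Big)\ge2Y.
\]
Consequently
\[
r_{1,j}\tfrac{d}{dt}|\xi_{1,j}|\le|\dot e_j|+|\dot\rho_{1,j}|-|\xi_{1,j}|\eta_{1,j}\dot\sigma\le0.
\]
The comparison fact gives $|\alpha_{1,j}|\le A_j$, and Lemma~1 gives $|\Delta u_j|\le\ell+A_j$. All $L_{i,j}$ are now bounded, and therefore so are $\hat\alpha_{i,j}$ and $\hat\xi_{i,j}$.

\textbf{Stage III (Scheme B):} By \eqref{schemeB}, $w\in[-\sigma_*,0]$ and $|\dot w|\le\gamma\hat u$. Suppose $\delta_j>\mu X/\underline c_j$. Then $\eta_{i,j}\delta_j>X$ for all $i$, and induction in \eqref{rec} gives $z_{i,j}<0$ and $\alpha_{i,j}>0$. Hence $u_j>0$, $\Delta u_j\le0$ and $\dot\delta_j<0$. This situation cannot occur at $t=0$, where $\delta_j=0$ or $u_j=0$. The opposite sign is symmetric, so $|\delta_j|\le\mu X/\underline c_j$.

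Differentiating \eqref{rec} gives
\begin{equation}
r_{i,j}\dot\xi_{i,j}=q_{i,j}+k_{i-1}T'(\xi_{i-1,j})\dot\xi_{i-1,j},\label{chain}
\end{equation}
where the last term is absent for $i=1$ and
\begin{align*}
q_{i,j}&=\dot\zeta_{i,j}-\xi_{i,j}\dot r_{i,j}-\eta_{i,j}\dot\delta_j\\
&\le Y+c_{i,j}\Big(\frac{\gamma\hat u}{\mu}+\frac{\beta X}{\underline c_j}-\Delta u_j\Big)
\le c_{i,j}(D_j-\Delta u_j).
\end{align*}
If $\Delta u_j>D_j$, then $q_{i,j}\le0$ for all $i$. Since $T'>0$, \eqref{chain} gives successively $\dot\xi_{1,j}\le0,\dots,\dot\xi_{n,j}\le0$. Thus $\dot u_j\ge0$. As $\Delta u_j=-\bar u_j-u_j$ in this region, $\frac{d}{dt}\Delta u_j\le0$. The case $\Delta u_j<-D_j$ is symmetric, and \eqref{deficiency} follows.

Hence $\alpha_n=u$ is bounded, and so is $\sigma$ by \eqref{sigma}. As in \cite{NHRY}, the other virtual controllers are bounded through the next state:
\begin{equation}
|\alpha_{i,j}|\le|x_{i+1,j}|+r_{i+1,j}+\eta_{i+1,j}|\delta_j|,\qquad i<n.\label{algebraic}
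\end{equation}

\textbf{Stage IV (continuation):} In each scheme the states are bounded, $r_{i,j}\ge\underline r$, and every normalized error that defines the domain stays in a compact subset of $(-1,1)$. By Stage~I, $t_{\max}=\infty$. \qedb

\textit{Remark 3:} The proof uses the plant only through well-posedness and the numbers $X,Y$. The gains $g_i$ may therefore be singular or change sign. For given $X$ and $Y$, the constant $D_j$ does not depend on $n$, $k_i$, $T$ or the widths of the envelopes. Theorem~1 also shows that the closed loop cannot cease to exist unless the plant state escapes.

Theorem~1 does not say that saturation ends, and it cannot, since it admits $g_n=0$. For recovery we need a control direction. BIBS stability is no longer assumed.

\textit{Assumption 4:} There are continuous functions $\lambda_i>0$, not necessarily known, such that $v^\top g_i(\tilde x_i,t)v\ge\lambda_i(\tilde x_i)\|v\|^2$ for all $v\in\R^m$, all $\tilde x_i$ and all $t\ge t_0$.

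The time $t_0\ge0$ is unknown to the controller. We also require
\begin{equation}
\int_0^1T(v)\,dv=\infty,\label{divergent}
\end{equation}
which holds for $T(v)=\tan(\pi v/2)$. By the \textit{data} we mean $\lambda_i$, functions $\bar f_i,\bar g_i$ valid for $t\ge t_0$, bounds on $y_d$ and $\dot y_d$, and the design choices, with $\gamma$ and $\hat u$ entering only through $\gamma\hat u$. The data do not include $t_0$ or the saturation levels. Put $\underline u=\min_j\bar u_j$.

\textit{Theorem 2:} Let Assumptions 2--4, \eqref{positive} and \eqref{divergent} hold. For all $R,\varepsilon>0$ and $\kappa\ge1$ there is $u^*$, depending only on $R,\varepsilon,\kappa$ and the data, with the following property. Suppose that
\begin{equation}
\underline u\ge u^*,\qquad\max_j\bar u_j\le\kappa\underline u,\label{levels}
\end{equation}
and that a solution of Theorem~1 exists at $t_0$ with $\|x(t_0)\|\le R$. For Scheme~A only, suppose also that $\sigma(t_0)\le R$ and that $\alpha_1,\dots,\alpha_{n-1}$ in \eqref{rec} are defined at $t_0$ with norms at most $R$. Then $t_{\max}=\infty$, all signals are bounded, and there is $t_1\in[t_0,t_0+\varepsilon]$ such that, for all $t\ge t_1$ and all $j$,
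\begin{equation}
\begin{aligned}
|u_j(t)|&<\bar u_j,\\
\sigma(t)&\le-\sigma_\infty+\big(\sigma(t_1)+\sigma_\infty\big)\exp(-\beta(t-t_1)),
\end{aligned}\label{recovery}
\end{equation}
where $\sigma_\infty=\frac\gamma\beta\max\{0,\hat u-\sum_j\bar u_j\}$. If $\hat u>\sum_j\bar u_j$, then \eqref{original} holds after a finite time and $\limsup_{t\to\infty}(|e_j|-\rho_{1,j})\le-\eta_{1,j}\sigma_\infty<0$.

We first treat the unsaturated loop. The argument is the recursion of \cite{BR14}, with a Lyapunov function of Lur'e--Persidskii type \cite{KB} to handle the coupling.

\textit{Lemma 2:} Let Assumptions 2--4, \eqref{positive} and \eqref{divergent} hold. For each $M>0$ there is $U\ge M$, depending only on $M$ and the data, with the following property. Suppose that $t_1\ge t_0$, and that all $|\xi_{i,j}|<1$ and $\sat(u)=u=\alpha_n$ on $[t_1,t_2)$. If $|w|$, $\|\delta\|$ and all $\|\alpha_i\|$ are at most $M$ at $t_1$, then $\|x\|$ and all $\|\alpha_i\|$ are at most $U$ on $[t_1,t_2)$.

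\textit{Proof:} Here ``bounded'' means bounded in terms of $M$ and the data. Since $\Delta u=0$, the signals $w,\delta,r_{i,j}$ and their derivatives are bounded. Let $r_{i,j}\le\bar r$.

Suppose $\alpha_0,\dots,\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded, as is true for $i=1$. Then $\tilde x_i$ is bounded by \eqref{rec}. Hence $f_i$ and $g_i$ are bounded and $\lambda_i\ge\lambda$ for a constant $\lambda>0$. Also $x_{i+1}-\alpha_i$ is bounded, and it vanishes for $i=n$. Therefore $r_{i,j}\dot\xi_{i,j}=(g_i\alpha_i+h_i)_j$ with $h_i$ bounded. Let
\[
V_i=k_i\sum_jr_{i,j}\int_0^{\xi_{i,j}}T(v)\,dv.
\]
Since $0\le k_i\int_0^{\xi_{i,j}}T\le|\alpha_{i,j}|$, there is a constant $H$ with
\[
V_i\le\sqrt m\,\bar r\|\alpha_i\|,\qquad\dot V_i\le-\lambda\|\alpha_i\|^2+H\|\alpha_i\|.
\]
The comparison fact gives $V_i\le\sqrt m\,\bar r\max\{M,H/\lambda\}$. By \eqref{divergent} and $r_{i,j}\ge\underline r$, the $|\xi_{i,j}|$ are bounded away from one. Thus $\alpha_i$, $\dot\xi_i$ and $\dot\alpha_i$ are bounded, which closes the induction. \qedb

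\textit{Proof of Theorem 2:} All constants below depend only on $R,\varepsilon,\kappa$ and the data. We show that the loop leaves saturation before the first $n-1$ steps can move appreciably, and then apply Lemma~2. Put $s=\sat(u)$. Put $d=0$ in Scheme~A and $d=\Delta u$ in Scheme~B, so that $\dot\delta=-\beta\delta+\mu d$ in both.

\textbf{Stage I (an energy for the last step):} Let
\[
Q=\max\{|w|,\|\delta\|,\|\alpha_1\|,\dots,\|\alpha_{n-1}\|\}.
\]
There is a constant $M_0$ that bounds $Q(t_0)$ and $\|z_n(t_0)\|_1$. In Scheme~A this follows from the hypotheses. In Scheme~B it follows from $|w|\le\sigma_*$, $\eta_{1,j}|\delta_j|\le|e_j|+r_{1,j}$, \eqref{algebraic} and $|z_{n,j}|<r_{n,j}$. Let $\bar r$ bound all $r_{i,j}$ for $|w|\le M_0+1$, and put $Z=\kappa M_0+m\bar r+1$.

As long as $\alpha_1,\dots,\alpha_{n-1}$ are defined, $s_j=-\Phi_n(\xi_{n,j},\bar u_j)$ in both schemes, by Lemma~1. Define
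\[
W=\sum_jr_{n,j}\int_0^{\xi_{n,j}}\Phi_n(v,\bar u_j)\,dv .
\]
The integrand is odd and nondecreasing, and has modulus $\bar u_j$ for $|v|\ge1$. Hence, for $Q\le M_0+1$,
\begin{equation}
\underline u\big(\|z_n\|_1-m\bar r\big)\le W\le\|s\|\,\|z_n\|_1,\quad W(t_0)\le\kappa\underline uM_0.\label{Wbounds}
\end{equation}
As a function of $(z_n,r_n)$, $W$ is continuously differentiable, with
\begin{equation}
\partial W/\partial z_{n,j}=-s_j,\qquad|\partial W/\partial r_{n,j}|\le|\xi_{n,j}||s_j|.\label{Wpartials}
\end{equation}

\textbf{Stage II (leaving saturation):} Let $W_1>0$ be a constant, fixed below. If $W(t_0)\le W_1$, put $t_1=t_0$. Otherwise let $J=[t_0,t_1)$ be the largest interval on which the solution exists, $\alpha_1,\dots,\alpha_{n-1}$ are defined, and
\begin{equation}
Q<M_0+1,\qquad\|z_n\|_1<Z,\qquad W>W_1.\label{region}
\end{equation}
The constants $\lambda,F,C$ introduced next do not depend on $W_1$.

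On $J$, the state $x$ is bounded by \eqref{rec}. Hence $f_n$ and $\dot x_1,\dots,\dot x_{n-1}$ are bounded, and $\lambda_n\ge\lambda>0$. For $i<n$, $T'(\xi_{i,j})$ is bounded because $\alpha_{i,j}$ is. Moreover $\dot w$ is bounded. In Scheme~B this follows from \eqref{schemeB}, and in Scheme~A from $|\Delta u_j|\le\ell+|\alpha_{1,j}|$.

Differentiating \eqref{rec} therefore gives, for $i<n$,
\[
\dot\alpha_{i,j}=a_{i,j}+b_{i,j}d_j,\qquad
b_{i,j}=\frac{k_iT'(\xi_{i,j})}{r_{i,j}}(b_{i-1,j}+c_{i,j}),
\]
where $b_{0,j}=0$, all $a_{i,j}$ and $b_{i,j}$ are bounded, and $b_{i,j}\ge0$. In particular, for a constant $C>0$,
\begin{equation}
Q(t)\le M_0+C\Big(t-t_0+\int_{t_0}^t\|d\|_1\,d\tau\Big),\quad t\in J.\label{Qbound}
\end{equation}
Likewise,
\begin{align*}
\dot z_{n,j}={}&(g_ns)_j-(b_{n-1,j}+c_{n,j})d_j\\
&+\big(f_{n,j}-a_{n-1,j}+\eta_{n,j}\beta\delta_j\big),
\end{align*}
and the last bracket is bounded. The definition of $\Delta u$ gives $s_jd_j=-\bar u_j|d_j|$. Put $c=\min_jc_{n,j}$. Using \eqref{Wpartials} and $|\xi_{n,j}|\le Z/\underline r$, we obtain a constant $F$ such that
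\[
\dot W\le-\lambda\|s\|^2+F\|s\|-c\,\underline u\|d\|_1\quad\text{on }J.
\]

Now fix
\[
W_1=\max\Big\{\frac{2FZ}{\lambda},\ \frac{2Z^2}{\lambda\varepsilon},\ \frac{8CZ^2}{\lambda}\Big\}.
\]
By \eqref{Wbounds}, $\|s\|\ge W/Z\ge2F/\lambda$ on $J$. Therefore
\begin{equation}
\dot W\le-\frac{\lambda}{2Z^2}W^2-c\,\underline u\|d\|_1.\label{Wdecay}
\end{equation}
This inequality has three consequences. First, $W\le W(t_0)$, so $\|z_n\|_1\le Z-1$ by \eqref{Wbounds}. Second, $\frac{d}{dt}(1/W)\ge\lambda/(2Z^2)$, so
\[
t_1-t_0\le\frac{2Z^2}{\lambda W_1}\le\min\Big\{\varepsilon,\frac1{4C}\Big\}.
\]
Third, in Scheme~B we have $|\xi_{n,j}(t_0)|<1$, and integrating \eqref{Wdecay} yields
\[
\int_J\|d\|_1\,d\tau\le\frac{W(t_0)}{c\,\underline u}
\le\frac{m\bar r}{c}\int_0^1\min\Big\{\frac{k_nT(v)}{\underline u},\kappa\Big\}dv.
\]
The right side tends to zero as $\underline u\to\infty$, by dominated convergence. Choose $u^*$ so that it is at most $1/(4C)$ for $\underline u\ge u^*$. In Scheme~A the integral of $\|d\|_1$ is zero.

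By \eqref{Qbound}, $Q\le M_0+\frac12$ on $J$. Since $x$ is bounded on $[0,t_1)$, Theorem~1 gives $t_1<t_{\max}$. The bound on $Q$ keeps $\alpha_1,\dots,\alpha_{n-1}$ defined at and near $t_1$, and the first two inequalities in \eqref{region} remain strict there. So the third must fail. In either case, $W(t_1)\le W_1$ and $Q(t_1)\le M_0+1$.

\textbf{Stage III (staying unsaturated):} By \eqref{divergent}, choose $\theta\in(0,1)$ with $\underline rk_n\int_0^\theta T>W_1$. Let $U$ be given by Lemma~2 for
\[
M=\max\{M_0+1,\sqrt m\,k_nT(\theta)\},
\]
and enlarge $u^*$ so that $u^*>U$. Then $\Phi_n(v,\bar u_j)=k_nT(v)$ for $|v|\le\theta$, so $W(t_1)\le W_1$ forces $|\xi_{n,j}(t_1)|<\theta$. Hence $\|\alpha_n(t_1)\|\le M<\underline u$.

Let $[t_1,t_2)$ be the largest interval on which the solution exists, all $|\xi_{i,j}|<1$ and all $|\alpha_{n,j}|<\bar u_j$. On it $\sat(u)=u=\alpha_n$, by Lemma~1 in the case of Scheme~A. Lemma~2 bounds $\|x\|$ and all $\|\alpha_i\|$ by $U<\underline u$. If $t_2$ were finite, Theorem~1 would give $t_2<t_{\max}$, and the strict inequalities would persist beyond $t_2$. Thus $t_2=\infty$, and all signals are bounded by Theorem~1.

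Finally, for $t\ge t_1$ we have $\Delta u=0$ and $\gamma\Delta\hat u\le-\beta\sigma_\infty$. Integrating \eqref{sigma} gives \eqref{recovery}, and the last assertions follow from \eqref{modified}. \qedb

\textit{Remark 4:} For Scheme~B, Theorem~2 places no condition on the controller state or on the command at $t_0$. Before $t_0$ the actuator may have been dead or reversed, as long as the plant state did not escape. For Scheme~A, \eqref{algebraic} shows that the extra hypothesis holds at $t_0=0$, after enlarging $R$, for all initial states in a given ball that are admitted in \cite{NHRY}. These may be arbitrarily close to the boundary. We do not claim recovery from every controller state for Scheme~A.

For unstable plants, $u^*$ must in general depend on $R$ (Section~\ref{examples}). For the following plants this dependence can be removed.

\textit{Assumption 5:} The plant is ISpS, uniformly in the initial time. That is, there are a class-$\mathcal{KL}$ function $\psi$, a class-$\mathcal K$ function $\chi$ and $R_0\ge0$ such that, for every bounded plant input $v$ and all $t\ge\tau\ge0$,
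\[
\|x(t)\|\le\psi(\|x(\tau)\|,t-\tau)+\chi\Big(\sup_{[\tau,t]}\|v\|\Big)+R_0.
\]

We run Scheme~B unchanged but apply $\omega(t)\sat(u)$ to the plant, where $\omega=1$ except during \textit{pauses}. Put $h=(1+\max_j\bar u_j)^{-2}$. In the $k$th pause, $\omega$ falls linearly to zero in time $h$, stays at zero for time $k$, and returns linearly to one in time $h$. A pause starts at the first time at which some $|u_j|\ge\bar u_j$ and at least one time unit has passed since the end of the previous pause, or since $t=0$ for the first pause. Alternating a local controller with a globally attracting one in this way is in the spirit of \cite{PP99}.

\textit{Theorem 3:} Let Assumptions 2--5 hold with $t_0=0$, together with \eqref{positive} and \eqref{divergent}. For each $\kappa\ge1$ there is $u^*$, depending only on $\kappa$, $R_0$ and the data, such that under \eqref{levels} Scheme~B with pauses has the following properties for \textit{every} initial state. The applied input is continuous, all signals are bounded, \eqref{modified} holds, only finitely many pauses occur, and \eqref{recovery} holds for some finite $t_1$.

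\textit{Proof:} The gate replaces $g_n$ by $\omega g_n$, which preserves Assumption~2. The state is bounded by Assumption~5. Pauses cannot accumulate, so Theorem~1 constructs the solution from one pause to the next. Its bounds hold on $[0,\infty)$, because $X$ and $Y$ are finite there.

On the ball $\|x\|\le R_0+2$ we have $\|\dot x\|\le C_0(1+\max_j\bar u_j)$, with $C_0$ depending only on $R_0$ and the data. Let $u^*$ be the larger of $C_0$ and the threshold of Theorem~2 for $R=R_0+2$ and $\varepsilon=1$.

Suppose there are infinitely many pauses. Since $x$ is bounded, Assumption~5 gives $\|x\|\le R_0+1$ at the end of the zero-input part of the $k$th pause, for all large $k$. Starting there, $x$ moves by less than one during the final ramp, because $hC_0(1+\max_j\bar u_j)<1$. Thus $\|x\|\le R_0+2$ at the end of that pause. Apply Theorem~2 from this time to the solution that has no further pause. It gives $|u_j|<\bar u_j$ for all $j$ from one time unit later on. So no further pause is triggered, a contradiction.

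Hence there are finitely many pauses. By the triggering rule, all $|u_j|<\bar u_j$ after some time $t_1$, and \eqref{recovery} follows from \eqref{sigma} as before. \qedb

\section{Comparative Examples}\label{examples}
The comparison in this section is analytical. Take $m=1$, drop the index $j$, let $y_d=0$, and consider
\begin{equation}
\Big(\frac{d}{dt}+1\Big)^ny=\sat(u),\qquad x_i=y^{(i-1)}.\label{linear}
\end{equation}
This plant has the form \eqref{sys} with $g_i=1$, and Assumptions 1--5 hold. For $n=2$ it is a mass-spring-damper.

\textit{Proposition 1:} Fix $n\ge2$, $T$, $k_1$, $\rho_1$, $\rho_2$, $\eta_1$, $\eta_2$ and $\bar u$, and use \eqref{rec} with $w=\sigma$ and $\delta=0$. There is an initial state of \eqref{linear}, depending only on these choices, with $|\xi_1(0)|<1$ and $\xi_i(0)=0$ for $i\ge2$, that has the following property. For every measurable input bounded by $\bar u$ and every continuous $\sigma$ with $\sigma(0)=0$, the inequalities
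\begin{equation}
|x_1|<r_1,\qquad|x_2+k_1T(x_1/r_1)|<r_2\label{two}
\end{equation}
cannot both hold throughout $[0,1]$.

\textit{Proof:} Let $\bar\rho$ bound $\rho_1$ and $\rho_2$, and put $\sigma^\circ=2\bar\rho/\eta_1$. For $A\ge\bar\rho+\bar u$ take
\[
x_1(0)=\rho_1(0)T^{-1}(A/k_1),\quad x_2(0)=-A,
\]
and $x_i(0)=0$ for $i\ge3$. Then $0<\xi_1(0)<1$ and $\xi_i(0)=0$ for $i\ge2$. By linearity, $|\dot x_2|\le C_nA$ on $[0,1]$ for every admissible input, where $C_n\ge1$ depends only on $n$. Thus $x_2\le-A/2$ on $[0,1/(2C_n)]$. Choose $A$ so large that also
\begin{equation}
A\ge4C_n\bar\rho,\qquad A/2>k_1T(\tfrac12)+\bar\rho+\eta_2\sigma^\circ.\label{largeA}
\end{equation}
Then $x_1$ decreases from $x_1(0)\in(0,\bar\rho)$ and reaches zero at a time $t^*\le1/(2C_n)$.

Suppose \eqref{two} holds on $[0,t^*]$. At $t^*$ it gives $A/2<\bar\rho+\eta_2\sigma(t^*)$, so $\sigma(t^*)>\sigma^\circ$. By continuity, $\sigma=\sigma^\circ$ at some earlier time. At that time $r_1\ge2\bar\rho$, so $0\le x_1/r_1\le\frac12$, and \eqref{two} gives
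\[
A/2\le|x_2|<k_1T(\tfrac12)+\bar\rho+\eta_2\sigma^\circ.
\]
This contradicts \eqref{largeA}. \qedb

The controller of \cite{NHRY} is defined only while \eqref{two} holds. On this example its solution therefore ceases to exist by $t=1$, although it starts with $u(0)=0$. For $n=2$ this shows that the gain condition cannot simply be dropped.

For $n\ge3$ the initial state does not depend on $c_n$, $\rho_n$ or $k_n$, so no choice of these parameters helps. Theorem~1 of \cite{NHRY} can hold on this example only in the empty sense that its two parameter conditions are incompatible. The step that fails is the independence of $K_{n-1,j}$ from $c_{n,j}$. That constant contains a bound on $T'(\xi_{n-1,j})$, which is derived from $r_{n,j}$ and so depends on $c_{n,j}$.

In contrast, Theorem~1 above shows that Schemes A and B both solve the control problem on this example, for all parameters satisfying \eqref{positive}. Proposition~1 also explains their form. Whatever its dynamics, a common width signal cannot preserve both constraints in \eqref{two}. Scheme~A releases the second during saturation, and Scheme~B shifts it.

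For an unstable example take $m=n=2$ and
\[
\dot x_1=x_1^3+Gx_2,\quad\dot x_2=x_2^3+G\sat(u),\quad
G=\begin{bmatrix}1&a\\-a&1\end{bmatrix},
\]
with componentwise cubes and any $a\in\R$. This plant is not BIBS stable, its drift is not of linear growth, and its gains are not diagonal if $a\ne0$. Assumption~4 holds with $\lambda_i=1$, so Theorem~2 applies. On the other hand,
\[
x_2^\top\dot x_2\ge\tfrac12\|x_2\|^4-\|G\|\,\|\sat(u)\|\,\|x_2\|.
\]
For fixed saturation levels, every solution with sufficiently large $\|x_2(t_0)\|$ therefore escapes, under any controller. The dependence of $u^*$ on $R$ in Theorem~2 is thus unavoidable.

\section{Conclusion}
We gave two bidirectional modification schemes that solve the input-saturated PPC problem for BIBS strict-feedback plants without a plant-dependent gain condition, and showed that retuning the earlier scheme cannot achieve this. For positive definite gains and sufficiently large saturation levels of bounded ratio, the scheme with shifted errors leaves saturation from any bounded set of plant states. For ISpS plants it does so from every initial state once pauses are added. The thresholds are sufficient only and may be conservative. Finding the least feasible levels, and obtaining recovery from every controller state with a single modification state, remain open.

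\end{document}
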